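# A Short Proof of Linear Convergence, and Its Limits, for Coordinate Descent on Ramp Loss Linear Programming Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Xi et al. (Neural Process Lett 43:887–903, 2016) proposed a coordinate descent algorithm for the ramp loss linear programming support vector machine, and stated that its objective values always converge Q-linearly. We show that this statement is false in full generality, and give a short proof of a corrected one. If the stopping tolerance is positive, and each step either goes no farther than the nearest minimizer of the linearized subproblem or passes an Armijo test, then the Q-linear inequality holds at every iteration with an explicit ratio. The proof rests on the fact that the subproblems have only finitely many possible slopes. Neither condition can be dropped. With zero tolerance, the method performs the Euclidean algorithm on a data set of six samples and can converge arbitrarily slowly. With three more samples and unrestricted tie breaking, the same happens for a positive tolerance.

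**Keywords** Support vector machines · Ramp loss · Coordinate descent · Linear convergence · Euclidean algorithm

## 1 Introduction

A support vector machine (SVM) [4] learns a classifier from samples $\mathbf x_i\in\mathbb R^n$ with labels $y_i\in\{-1,+1\}$, $i=1,\dots,m$, by minimizing a regularization term plus a loss. Huang et al. [5] combine $l_1$ regularization with the ramp loss $L(u)=\min\{\max\{u,0\},1\}$. Their model, the ramp loss linear programming SVM (ramp-LPSVM), is

$$
\min_{\alpha\ge0,\;b}\ f(\alpha,b)=\mu\sum_{i=1}^m\alpha_i+\frac1m\sum_{i=1}^mL(1-r_i),\qquad
r_i=y_i\Big(\sum_{j=1}^m\alpha_jy_jK(\mathbf x_i,\mathbf x_j)+b\Big).\tag{1}
$$

Here $\mu>0$, $K$ is a kernel, and $r_i$ is the margin of the $i$th sample.

Linear rates for coordinate descent usually rely on smoothness or on an error bound. Luo and Tseng [6] obtain such a rate for a class of differentiable convex problems. Yuan [10] treats differences of convex functions, assuming an error bound and bounded nonconvexity. Less is known for nonseparable piecewise linear objectives. Naik and Kundu [7] prove convergence for least absolute deviations under compactness and regularity assumptions. Voráček and Werner [8] study a maximum of affine functions. Using the smallest nonzero slope, they show that an auxiliary energy falls in proportion to the step length. When the energy is bounded, they deduce convergence of the iterates and termination in $O(1/\eta)$ iterations at tolerance $\eta$.

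For problem (1), Xi et al. [9] propose a coordinate descent algorithm. Their main result, [9, Theorem 2], asserts Q-linear convergence of the objective values whenever the coefficient matrix has finite norm, which is true of every data set. Their argument uses subgradient bounds, convergent subsequences and an estimate of the tail of the trajectory. We know of no later proof or correction.

That theorem cannot be proved at full strength, because it is false. We prove its conclusion for all data, kernels, starting points and coordinate orders under two conditions on the implementation, and we give a counterexample to the removal of each. The descent estimate follows the idea of [8, Proposition 2.7 and Theorem 2.9], with $f$ itself as the energy. Simulating the Euclidean algorithm inside an optimization method also has a precedent: Backman and Huynh [3] do so for the Ford–Fulkerson algorithm. Our proofs invoke no result from these papers.

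Section 2 recalls the algorithm and the claim. Section 3 contains the whole proof of the corrected theorem. The counterexamples, which are independent of that proof, are in Sect. 4, and Sect. 5 concludes.

## 2 Coordinate Descent for Ramp-LPSVM

Write $\xi=(\alpha,b)$, $\mathbf e_0=(\mu,\dots,\mu,0)^T$ and $r_i=-\mathbf c_i^T\xi$. With $u_+=\max\{u,0\}$, the objective is

$$
f(\xi)=\mathbf e_0^T\xi+\frac1m\sum_{i=1}^m(1+\mathbf c_i^T\xi)_+-\frac1m\sum_{i=1}^m(\mathbf c_i^T\xi)_+ .\tag{2}
$$

It is nonnegative on the feasible set. Given the current point and an index $j$, let $h(z)$ be the value of $f$ when the $j$th entry is replaced by $z$. Below, $\|\cdot\|$ is any $l_p$ norm.

> **Algorithm 1** ([9, Algorithm 2]). Choose a feasible $\xi_0$ and a tolerance $\eta\ge0$. For $k=0,1,\dots$:
>
> 1. Starting from $\xi_k$, visit $j=1,\dots,m+1$. For each $j$, solve the subproblem of minimizing $h$, and accept the solution only if it strictly lowers $h$.
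> 2. Call the result $\xi_{k+1}$. Stop if $\|\xi_{k+1}-\xi_k\|\le\eta$.

A run that stops is continued as a constant sequence. Thus $\eta=0$ gives the untruncated iteration. The values $f(\xi_k)$ decrease to a limit $\bar f\ge0$, and we put

$$\Delta_k=f(\xi_k)-\bar f .$$

The claim of [9, Theorem 2] is that $\Delta_{k+1}\le q\Delta_k$ for some $q<1$. We prove this inequality for all $k$ under our conditions. In the counterexamples it fails even if required only for large $k$.

## 3 Implementation and Analysis

### 3.1 Solving Subproblems

Following the usual approach to differences of convex functions [1], Xi et al. replace each concave term of $h$ by a tangent at the current value $z_0$. At a kink, the right and left slopes are averaged with weights $\lambda$ and $1-\lambda$, where $\lambda\in[0,1]$ is fixed. This gives a convex piecewise linear function $\hat h$ with

$$\hat h\ge h,\qquad \hat h(z_0)=h(z_0).\tag{3}$$

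Their analysis describes the next point both as a minimizer of $\hat h$ on the feasible interval and as the result of an Armijo search [2]. We allow both. Call a step from $z_0$ to a feasible $z\ne z_0$ *admissible* if one of the following holds.

- **(a)** $z$ is the minimizer of $\hat h$ nearest to $z_0$, or lies between $z_0$ and that minimizer.
- **(b)** $\hat h(z)-\hat h(z_0)\le\sigma\,\hat h'(z_0;z-z_0)<0$, where $\sigma\in(0,1]$ is fixed and $\hat h'(z_0;\cdot)$ is the directional derivative.

In this section, each subproblem is treated by finitely many admissible steps, possibly none, with $\hat h$ rebuilt after each step.

By (2), whatever the current point, every slope of $\hat h$ belongs to the finite set

$$
\Big\{e_{0j}+\frac1m\sum_{i=1}^m(\kappa_i-\tau_i)c_{ij}\ :\ 1\le j\le m+1,\ \ \kappa_i\in\{0,1\},\ \ \tau_i\in\{0,\lambda,1-\lambda,1\}\Big\}.
$$

This set has nonzero elements, since $c_{i,m+1}=-y_i$. Let $\rho$ be the least of their absolute values, and put $\delta=\sigma\rho>0$.

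**Proposition 1** *Every admissible step satisfies $h(z_0)-h(z)\ge\delta|z-z_0|$.*

*Proof* In case (a), convexity makes $\hat h$ strictly decreasing on the way from $z_0$ to $z$, so it falls at rate at least $\rho$ throughout. In case (b), the initial slope is nonzero, so $\hat h$ falls by at least $\sigma\rho|z-z_0|$. By (3), $h$ falls at least as much as $\hat h$. □

### 3.2 Convergence Analysis

**Theorem 1** *If Algorithm 1 uses admissible steps, then for every $\eta\ge0$ and every $k$,*

$$\Delta_k-\Delta_{k+1}\ge\delta\|\xi_{k+1}-\xi_k\|.\tag{4}$$

*Moreover, $\xi_k$ converges to a point $\bar\xi$ with $f(\bar\xi)=\bar f$, and $\|\xi_k-\bar\xi\|\le\Delta_k/\delta$.*

*Proof* Summing Proposition 1 over the steps of the accepted updates in one outer iteration gives (4), by the triangle inequality. Summing (4) gives $\sum_{l\ge k}\|\xi_{l+1}-\xi_l\|\le\Delta_k/\delta$. The remaining statements follow, since $f$ is continuous. □

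**Theorem 2** *If Algorithm 1 uses admissible steps and $\eta>0$, then it stops within $1+f(\xi_0)/(\delta\eta)$ outer iterations, and*

$$\Delta_{k+1}\le q\,\Delta_k\quad\text{for all }k\ge0,\qquad q=\frac{f(\xi_0)}{f(\xi_0)+\delta\eta}<1.\tag{5}$$

*Proof* If the algorithm stops at or before $\xi_{k+1}$, then $\Delta_{k+1}=0$ and (5) holds. Otherwise $\|\xi_{k+1}-\xi_k\|>\eta$, so (4) gives $\Delta_k\ge\Delta_{k+1}+\delta\eta$. This can happen at most $f(\xi_0)/(\delta\eta)$ times. When it does, $\Delta_{k+1}\le f(\xi_0)$ yields

$$\frac{\Delta_{k+1}}{\Delta_k}\le\frac{\Delta_{k+1}}{\Delta_{k+1}+\delta\eta}\le q.\qquad\square$$

### 3.3 Further Remarks

The order of the coordinates played no role, so both theorems hold for every realization of the random order used in [9]. Box constraints on the entries are also allowed. For $\xi_0=0$ we have $f(\xi_0)=1$ and $q=1/(1+\delta\eta)$.

Theorem 2 concerns a finite run, and its ratio tends to $1$ as $\eta\to0$. The argument in [9] aims at a ratio for the untruncated sequence. It breaks down at inequality (21) there, which bounds $\|\xi_k-\bar\xi\|$ by a fixed multiple of the progress made in one outer iteration. The next section shows that no such multiple need exist.

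## 4 Counterexamples

We use the linear kernel and solve the subproblems exactly, as [9, Algorithm 2] prescribes. With $\mathbf u_i=y_i\mathbf x_i$, the margins are

$$r_i=\mathbf u_i^T\mathbf w+y_ib,\qquad \mathbf w=\sum_j\alpha_j\mathbf u_j.$$

The loss of a sample is $0$ for $r_i\ge1$, is $1-r_i$ for $0\le r_i\le1$, and is $1$ for $r_i\le0$.

It makes no difference below whether $h$ or $\hat h$ is minimized. All margins will be positive at every visited point, so the tangents to the concave terms are zero, and $\hat h=h$ wherever all margins are positive. Whenever $h$ can be lowered, all its minimizers will have positive margins. Since $\hat h\ge h$, the two functions then have the same minimizers.

Both examples rest on the subtractive Euclidean algorithm. For $\theta\in(0,1)$, define

$$
(a_0,d_0)=(\theta,1-\theta),\qquad (a_{l+1},d_{l+1})=\big(\min\{a_l,d_l\},\,|a_l-d_l|\big),\qquad p_l=a_l+d_l.\tag{6}
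$$

**Proposition 2** *If $\theta$ is irrational, then $a_l,d_l>0$ and $p_l$ decreases strictly to $0$. For every sequence $\varepsilon_k\to0$, there is a dense set of irrational $\theta$ for which $p_{3k}>\varepsilon_k$ infinitely often.*

*Proof* For irrational $\theta$, the pair $a_l,d_l$ stays linearly independent over $\mathbb Q$, so neither vanishes. We have $p_l-p_{l+1}=a_{l+1}>0$, and hence $a_l\to0$. Therefore $a_{l+1}<a_l$ for infinitely many $l$. For these $l$ we have $d_l<a_l$, so $p_l<2a_l$. Thus $p_l\to0$.

Each $p_l$ is continuous in $\theta$, so the set

$$U_N=\{\theta\in(0,1): p_{3k}>\varepsilon_k\text{ for some }k\ge N\}$$

is open. Also $p_l>0$ for every $\theta$, because $p_{l+1}=\max\{a_l,d_l\}\ge p_l/2$. If $\theta$ is rational with denominator $M$, it follows that $p_l\ge1/M$ for all $l$. So $U_N$ contains every rational in $(0,1)$ and is dense. By Baire's theorem, the irrationals in $\bigcap_NU_N$ are dense. □

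### 4.1 Zero Tolerance

Take $m=6$, $\mu=1/18$, and the following data.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathbf x_i$ | $(1,0,0)$ | $(0,1,0)$ | $(0,0,1)$ | $(1,-1,-1)$ | $(-1,1,-1)$ | $(-1,-1,1)$ |
| $y_i$ | $+1$ | $+1$ | $+1$ | $-1$ | $-1$ | $-1$ |

Start from $\alpha=(2,\,1+\theta,\,2-\theta,\,0,0,0)$ and $b=0$.

**Theorem 3** *Let $\eta=0$. For every sequence $\varepsilon_k\to0$, there is $\theta\in(0,1)$ such that $\Delta_k>\varepsilon_k$ infinitely often, however ties are broken. In particular, for $\varepsilon_k=1/(k+1)$, the objective values converge neither Q-linearly nor R-linearly.*

*Proof* Consider a point with $\alpha=(1+t_1,1+t_2,1+t_3,0,0,0)$ and $b=0$, where $t_1,t_2,t_3\in[0,1]$ satisfy the triangle inequalities. Its margins are

$$1+t_1,\quad1+t_2,\quad1+t_3,\quad1+t_2+t_3-t_1,\quad1+t_1+t_3-t_2,\quad1+t_1+t_2-t_3 .$$

All are at least $1$, so every loss vanishes and

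$$6f=1+(t_1+t_2+t_3)/3.\tag{7}$$

Changing $\alpha_4$, $\alpha_5$, $\alpha_6$ or $b$ can lower neither the loss nor the regularization term. These entries therefore stay at zero.

The subproblem for $\alpha_1$ has the unique minimizer $t_1=|t_2-t_3|$. Indeed, all losses still vanish there, and any larger value costs more regularization. A value smaller by $s>0$ has $s\le2$, because $\alpha_1\ge0$. It saves $s/3$ in $6f$, but brings a margin down to $1-s$, at a cost of $\min\{s,1\}\ge s/2$. By symmetry, the updates of $\alpha_1,\alpha_2,\alpha_3$ all obey one rule: *a side of the triangle is replaced by the absolute difference of the other two.*

Initially the sides are $a_0$, $d_0$ and $a_0+d_0$ in some order. If they are $a_l$, $d_l$ and $a_l+d_l$, the rule fixes the two shorter sides and replaces the longest by $|a_l-d_l|$. The new sides are $a_{l+1}$, $d_{l+1}$ and $a_{l+1}+d_{l+1}$. So the accepted updates are exactly the steps of (6), and after $l$ of them (7) gives $f=1/6+p_l/9$.

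For irrational $\theta$, each outer iteration makes at least one and at most three such steps. Hence $\bar f=1/6$ and $\Delta_k\ge p_{3k}/9$. Apply Proposition 2 to the sequence $9\varepsilon_k$. □

The proof is unchanged if each outer iteration visits the coordinates in a different order.

The same data show that the dependence on $\eta$ in Theorem 2 has the right order. Take $\theta=\eta=1/M$ for an integer $M\ge2$. The run consists of $M-1$ admissible updates, each of length $2\eta$ and each lowering $f$ by $\eta/9$. It therefore takes at least $(M-1)/3$ outer iterations, and $\Delta_1/\Delta_0\ge1-3/(M-1)$. Neither $\delta$ nor $f(\xi_0)$ depends on $M$. So the orders $1/\eta$ for the iteration count and $\eta$ for $1-q$ cannot be improved.

### 4.2 Unrestricted Tie Breaking

Append a zero fourth coordinate to the six samples, and add three samples with label $+1$:

$$\mathbf x_7=(0,0,0,1),\qquad\mathbf x_8=\tfrac1{30}(-1,-1,-1,10),\qquad\mathbf x_9=\tfrac1{30}(1,1,1,10).$$

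Take $\mu=1/27$, so that again $m\mu=1/3$. Start as before, with $\alpha_7=7/2$ and $\alpha_8=\alpha_9=0$.

**Theorem 4** *Let $0\le\eta\le3/5$, and let each subproblem return the minimizer farthest from the current value. For every sequence $\varepsilon_k\to0$, there is $\theta\in(0,1)$ such that Algorithm 1 never stops and $\Delta_k>\varepsilon_k$ infinitely often.*

*Proof* Let $\theta$ be irrational, and write $S=\alpha_1+\alpha_2+\alpha_3$ and $v=\alpha_7$. We check by induction that $\alpha_1,\alpha_2,\alpha_3$ move as in Theorem 3, that the other entries except $v$ stay at zero, and that each outer iteration begins with $v$ at an endpoint of

$$I(S)=[\,3-S/10,\ 3+S/10\,].$$

At the start $S=5$ and $v$ is the right endpoint. Along such a run, $3<S\le5$ and $5/2\le v\le7/2$. The three new margins are $v$, $(10v-S)/30$ and $(10v+S)/30$. They are positive, and only samples 8 and 9 can have nonzero loss.

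The sum of these two losses is Lipschitz in $\alpha_j$ with constant $|\mathbf u_j^T\mathbf u_8|+|\mathbf u_j^T\mathbf u_9|$. This constant is $1/15$ for $j\le6$ and $2/9$ for $j=8,9$. We now examine $9f$ in each entry.

- *Entries $\alpha_1,\alpha_2,\alpha_3$.* Moving a distance $s$ above the minimizer found in Theorem 3 costs at least $(\frac13-\frac1{15})s$. Moving a distance $s$ below it costs at least $(\frac12-\frac13-\frac1{15})s$. Both are positive, so the updates are as before, and $S$ strictly decreases in every outer iteration.

- *Entries $\alpha_4,\alpha_5,\alpha_6,\alpha_8,\alpha_9$.* Raising one of them by $s$ costs $s/3$ and saves at most $2s/9$. They stay at zero.

- *Entry $v$.* The slope is at most $-2/3$ on $(0,1)$ and equals $-1/3$ between $1$ and $I(S)$. It is $0$ on $I(S)$ and $1/3$ beyond. So the set of minimizers is $I(S)$. Since $S$ has just decreased, $v$ lies outside this interval. The move to the far endpoint is therefore accepted, and its length exceeds $S/5>3/5$.

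- *Entry $b$.* Now $v\in I(S)$, so only sample 8 can have nonzero loss. Lowering $b$ does not reduce that loss, and raising $b$ by $s$ reduces it by at most $\min\{s,1\}$. But one side of the triangle is the sum of the other two, so a sample with label $-1$ has margin exactly $1$. Its loss rises by $\min\{s,1\}$. Hence $b$ stays at zero.

This completes the induction. The jumps of $v$ prevent the algorithm from stopping. At the end of an outer iteration, $f$ has the same value as at the right endpoint of $I(S)$, where all losses vanish. Thus $9f=1+11S/30$. Since $S=3+2p_l$ after $l$ steps of (6), we get $\Delta_k\ge11p_{3k}/135$. Apply Proposition 2 to the sequence $135\varepsilon_k/11$. □

The bound $3/5$ is immaterial. Multiplying the samples by $\gamma>0$, the parameter $\mu$ by $\gamma^2$ and the vector $\alpha$ by $\gamma^{-2}$ preserves the objective values, and gives a counterexample for any tolerance.

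## 5 Conclusion

With a positive tolerance and admissible steps, the Q-linear inequality of [9] follows from two facts: nonzero slopes are bounded away from zero, and every outer iteration before the last moves by more than the tolerance. The unrestricted theorem is false. If either condition is dropped, exact coordinate descent on a fixed small data set can converge more slowly than any prescribed rate. With admissible steps and zero tolerance, the iterates still converge along a path of finite length. We make no claim about the asymptotic rate of any particular inexact line search at zero tolerance.
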